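\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,enumerate,cite}
\usepackage[left=3cm,right=3cm,top=2.7cm,bottom=3cm]{geometry}

\newtheoremstyle{custom}{3pt}{3pt}{}{}{\bfseries}{:}{.5em}{}
\theoremstyle{custom}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\Y{\mathbb{Y}}
\def\Z{\mathcal{Z}}
\def\E{\mathcal{E}}
\def\CC{\mathcal{C}}
\def\DD{\mathcal{D}}
\def\BB{\mathcal{B}}
\def\eps{\varepsilon}
\def\tell{\tilde\ell}
\def\rint{{\rm int\,}}
\def\rcl{{\rm cl\,}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\title{Sharp conditions for strict dissipativity of weighted sums\\ under compact convex constraints}
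\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted sums of strictly dissipative stage costs need not be strictly dissipative, which is an obstacle in multiobjective model predictive control. We study this problem for nonlinear discrete-time systems with compact convex constraints. For strongly convex rotated costs with condition number $\kappa$, we prove strict dissipativity whenever the weighted standard deviation of the individual optimal equilibria is below $R(\kappa)\rho$. Here $\rho$ depends only on the system, and the explicit constant $R(\kappa)$ is best possible for every $\kappa$. No equilibrium or multiplier of the combined cost has to be known. Near an interior equilibrium of a $C^2$ system without uncontrollable modes on the unit circle, we also find the exact asymptotic threshold of the given system as $\kappa\to\infty$. This uses nonlinear corrections of the storage function and needs only local convexity and global quadratic growth. Finally, under regularity and controllability assumptions, we show that weighted sums preserve strict dissipativity of all strongly convex $C^2$ costs exactly when the system obeys a law $\varphi(x^+)=\varphi(x)+L(x,u)$, with $L$ affine and vanishing precisely at the equilibria.
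\end{abstract}

\noindent{\bf Keywords:} Strict Dissipativity, Weighted Sums, Storage Functions, Multiobjective Model Predictive Control

\section{Introduction}

Model predictive control (MPC) produces a feedback law by solving finite-horizon optimal control problems along the evolving state. In its economic variant, the stage cost describes the actual expense of operating the system rather than a distance to a setpoint. Stability and performance of the closed loop are then usually derived from strict dissipativity, see the survey \cite{Gru}.

When several stage costs $\ell_1,\dots,\ell_M$ compete, one can use multiobjective schemes with terminal conditions, see \cite{EGKS} and the references therein. A simpler option is to minimise
\[ \ell_\mu=\sum_{i=1}^M\mu_i\ell_i,\qquad \mu_i\ge0,\quad\sum_{i=1}^M\mu_i=1. \]
To apply the single-objective theory, one needs to know whether $\ell_\mu$ inherits strict dissipativity from the $\ell_i$.

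This question was posed by Gr\"une, Kr\"ugel and M\"uller \cite{GKM}. They obtained positive answers for linear dynamics with quadratic or strictly convex costs, and for costs with a common optimal equilibrium. Building on \cite{MAA}, they also treated small changes of the weights. Their main results for nonlinear dynamics and distinct equilibria, \cite[Theorems 4.8 and 4.13]{GKM}, add a linear correction to the weighted sum of the storage functions. They require convexity of the combined rotated costs and, for \emph{every} weight, a curvature inequality involving the optimal equilibrium and the Lagrange multiplier of $\ell_\mu$. To our knowledge, these are still the most general conditions available for all weights. They leave open what can be concluded from the individual costs alone, what happens when the linear correction fails, and which nonlinear systems behave like linear ones.

We address these three points for compact convex constraint sets. Our main result, Theorem \ref{thm:main}, needs no test at intermediate weights. If the rotated costs are strongly convex with condition number $\kappa$ and stationary at their optimal equilibria $z_i$, then $\ell_\mu$ is strictly dissipative as soon as the weighted standard deviation of the $z_i$ is less than $R(\kappa)\rho$. The radius $\rho$ belongs to the system and has an elementary lower bound. The constant $R(\kappa)$ is explicit and lies between $2/(\kappa+1)$ and $2/\kappa$. By Theorem \ref{thm:sharp} it cannot be increased for any $\kappa$, whatever storage functions are allowed. For particular costs, a weight-by-weight test such as that of \cite{GKM} can of course still succeed beyond this threshold.

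Theorem \ref{thm:exact} determines the threshold of each individual $C^2$ system asymptotically as $\kappa\to\infty$, near an interior equilibrium without uncontrollable modes on the unit circle. It equals $2/(k\kappa)$, where $k$ is a curvature defined in the frequency domain. The conclusion is global, although the rotated costs need only be locally convex and of quadratic growth. The result can exceed the range of linear corrections by an arbitrarily large factor. Theorem \ref{thm:class} characterises the regular controllable systems for which no threshold is needed for strongly convex costs. Besides linear systems, they include controlled Lotka--Volterra models.

Several tools come from elsewhere. The radius $\rho$ is a dynamic analogue of Federer's reach \cite{Fed}. Minimisers of sums of convex functions are located from those of the summands in \cite{KS,ZGH}, and our gradient estimate and Lemma \ref{lem:costs} are two-point forms of convex interpolation \cite{THG}. In our problem the feasible set is nonconvex and non-stationary trajectories compete as well. Local quadratic storage functions appear in \cite{ZGD}, and the frequency test for periodic improvement goes back to \cite{BFG}.

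Section \ref{sec:setting} fixes the setting and introduces $\rho$. Section \ref{sec:convex} contains the characterisation for convex costs, and Section \ref{sec:nonlin} the thresholds and their sharpness. Conclusions are drawn in Section \ref{sec:con}.

\section*{Notation}

Norms of vectors are Euclidean, and $\BB_\eps(z)$ is an open ball. We write $\rint$ and $\rcl$ for interior and closure, and $w^*$ for the conjugate transpose. Matrix inequalities refer to the semidefinite order. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. The regular normal cone $N_S(e)$ is the set of all $v$ with $\ip{v}{z-e}\le o(\norm{z-e})$ as $z\to e$ in $S$. Throughout, $\beta$ is a fixed smooth function with values in $[0,1]$, support in $\BB_{1/2}(0)$ and $\beta(0)=1$.

\section{Setting and preliminaries}\label{sec:setting}

Let $f:\R^n\times\R^m\to\R^n$ be continuous, $n,m\ge1$, and consider
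\begin{equation}\label{eq:sys} x^+=f(z),\qquad z=(x,u)\in\Y. \end{equation}
The constraint set $\Y$ is compact and convex with non-empty interior, and $\X$ is its projection onto the state space. We put $h(z)=x-f(z)$ and
\[ \Z=\{z\in\Y\mid f(z)\in\X\},\qquad \E=\{z\in\Y\mid h(z)=0\}. \]
The set $\E$ of equilibria is assumed to be non-empty. An admissible trajectory is a finite sequence in $\Z$ with $x(j+1)=f(z(j))$. It is closed if its last step returns to the initial state. For $\lambda:\X\to\R$ we abbreviate
\[ \Delta\lambda(z)=\lambda(x)-\lambda(f(z)). \]
This expression vanishes on $\E$ and sums to zero along closed trajectories.

\begin{definition}
System \eqref{eq:sys} is \emph{strictly dissipative} for a continuous cost $\ell:\Y\to\R$ at $e\in\E$ if there are a bounded storage function $\lambda:\X\to\R$ and $\alpha\in\mathcal K_\infty$ such that the \emph{rotated cost} satisfies
\[ \tell(z):=\ell(z)-\ell(e)+\Delta\lambda(z)\ge\alpha(\norm{z-e})\qquad\text{for all }z\in\Z. \]
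We then also call $\ell$ strictly dissipative. We speak of a \emph{quadratic rate} if $\alpha(t)=\eps t^2$.
\end{definition}

This is the stronger of the two variants in \cite{GKM}, where it is called strict $(x,u)$-dissipativity. It implies that $e$ is the only minimiser of $\ell$ on $\E$.

The next quantity measures how far the reference $e+v$ of the tracking cost $\frac12\norm{z-e-v}^2$ can be moved away from $\E$ before dissipativity at $e$ is lost.

\begin{definition}
The \emph{tracking radius} $\rho\in[0,\infty]$ is the supremum of all $r\ge0$ with the following property. For all $e\in\E$ and $v\in N_\E(e)$ with $\norm v\le r$, there is a bounded $\chi:\X\to\R$ such that
\begin{equation}\label{eq:track}
\tfrac12\norm{z-e}^2-\ip{v}{z-e}+\Delta\chi(z)\ge0\qquad\text{for all }z\in\Z.
\end{equation}
\end{definition}

Linear functions $\chi$, as used in \cite{MAA,GKM}, give an explicit lower bound.

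\begin{proposition}\label{prop:rho}
Let $f$ be $C^1$, let $Df$ be Lipschitz on $\Y$ with constant $K$, and assume
\[ \sigma:=\inf\{\norm{Dh(e)^T\nu+\eta}\mid e\in\E,\ \norm\nu=1,\ \eta\in N_\Y(e)\}>0. \]
Then $\rho\ge\sigma/K$.
\end{proposition}

\begin{proof}
The condition $\sigma>0$ implies the constraint qualification of \cite[Theorem 6.14]{RW}. By that theorem, every $v\in N_\E(e)$ has the form $Dh(e)^T\nu+\eta$ with $\eta\in N_\Y(e)$. Here $\norm\nu\le\norm v/\sigma$. Since $\ip{\eta}{z-e}\le0$ on $\Y$, the function $\chi(x)=\nu^Tx$ satisfies
\[ \Delta\chi(z)=\nu^Th(z)\ge\ip{v}{z-e}-\frac{K\norm v}{2\sigma}\norm{z-e}^2. \qedhere \]
\end{proof}

If $\E\subset\rint\Y$, then $\sigma$ is the minimum over $\E$ of the smallest singular value of $Dh$. The following observation passes from tracking costs to other convex costs.

\begin{lemma}\label{lem:corr}
Let $g\in C^2(\Y)$ satisfy $\nabla^2g\ge aI$ with $a>0$, and let $e$ minimise $g$ on $\E$. If $\norm{\nabla g(e)}<a\rho$, then $g$ is strictly dissipative at $e$ with quadratic rate.
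\end{lemma}

\begin{proof}
Choose $b\in(0,a)$ with $\norm{\nabla g(e)}<b\rho$. Then $v=-\nabla g(e)/b$ lies in $N_\E(e)$, and \eqref{eq:track} holds with some $\chi$. We have $g(z)-g(e)\ge-b\ip{v}{z-e}+\frac a2\norm{z-e}^2$, and hence
\begin{equation}\label{eq:corr} g(z)-g(e)+b\,\Delta\chi(z)\ge\tfrac{a-b}2\norm{z-e}^2. \end{equation}
This is the required inequality with storage function $b\chi$.
\end{proof}

\section{Results for convex stage costs}\label{sec:convex}

For linear dynamics satisfying a Slater condition, weighted sums of strictly convex costs are strictly dissipative \cite[Theorem 3.4]{GKM}. We now determine how far this extends. Let $\CC$ be the set of functions in $C^2(\Y)$ whose Hessian is positive definite on $\Y$.

\begin{theorem}\label{thm:class}
Let $f$ be $C^1$. Assume that $\E\cap\rint\Y$ is non-empty and that $Dh$ has rank $n$ on this set. Assume also that any state in $\X$ can be steered to any other by admissible trajectories of uniformly bounded length. Then the following are equivalent.
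\begin{enumerate}[(i)]
\item Whenever $\ell_1,\ell_2\in\CC$ are strictly dissipative, so are all their convex combinations.
\item There are a bounded $\varphi:\X\to\R^n$ and an affine $L:\R^{n+m}\to\R^n$ such that $\E=\{z\in\Y\mid L(z)=0\}$ and
\begin{equation}\label{eq:law} \varphi(f(z))=\varphi(x)+L(z)\qquad\text{for all }z\in\Z. \end{equation}
\end{enumerate}
\end{theorem}

The implication from (ii) to (i) is essentially the duality argument for linear systems in \cite[Proposition 4.3]{DGSW}. The substance lies in the converse, since (i) only concerns costs which are already strictly dissipative.

\begin{proof}
Assume (ii). As the zero set of $L$ meets $\rint\Y$, each $v\in N_\E(e)$ equals $DL^T\nu+\eta$ with $\eta\in N_\Y(e)$. For $\chi=-\nu^T\varphi$ we obtain $\Delta\chi(z)=\nu^TL(z)\ge\ip{v}{z-e}$. Thus $\rho=\infty$, and Lemma \ref{lem:corr} gives (i).

Now assume (i), so that the set $\DD$ of strictly dissipative members of $\CC$ is convex. This set is invariant under adding constants. It also has the following monotonicity property.
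\begin{quote}
(M) If $\ell\in\DD$ has optimal equilibrium $e$, and $r\ge0$, $r(e)=0$, $\ell+r\in\CC$, then $\ell+r\in\DD$.
\end{quote}

\emph{Step 1: the equilibria form an affine section of $\Y$.}
Suppose that $e_1,e_2\in\E$ have their midpoint outside $\E$, and let $G$ be the line through them. For $\Lambda>0$, the costs
\[ \ell_i(z)=\norm{z-e_i}^2+\Lambda\,{\rm dist}(z,G)^2 \]
belong to $\DD$, with zero storage function. By (i), each $\ell_\mu$ has a unique minimiser on $\E$, which by compactness depends continuously on $\mu$. For some $\mu$ it therefore lies on the perpendicular bisector of $e_1$ and $e_2$. All equilibria on this hyperplane have distance at least some $d_0>0$ from $G$. Hence $\Lambda d_0^2\le\ell_\mu(e_1)\le\norm{e_1-e_2}^2$, which is false for large $\Lambda$. So the closed set $\E$ is convex.

By the rank assumption, $\E\cap\rint\Y$ is an $m$-dimensional manifold. The affine hull $\mathcal A$ of $\E$ thus has dimension $m$, and $\E\cap\rint\Y$ is open and closed in the connected set $\mathcal A\cap\rint\Y$. The two sets coincide, and taking closures gives $\E=\mathcal A\cap\Y$. Choose an affine $L:\R^{n+m}\to\R^n$ with zero set $\mathcal A$.

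\emph{Step 2: $\DD$ has interior points in $C^2(\Y)$.}
Take a segment $e_s=e_0+s\tau$, $|s|\le2s_0$, in $\E$ with $\norm\tau=1$ and $s_0>0$. Put $q_s(z)=\norm{z-e_s}^2$, so that $q_s\in\DD$. Given $|s|\le s_0$, choose a smooth $\psi$ with values in $[0,1]$, $\psi(e_{s+s_0})=0$ and $\psi(e_{s-s_0})=1$. If $F$ is small in $C^2(\Y)$, then (M) shows that
\[ q_{s+s_0}+2\psi\,(F+\norm F_\infty)\quad\text{and}\quad q_{s-s_0}+2(1-\psi)(F+\norm F_\infty) \]
lie in $\DD$. Their mean is $q_s+F$ up to a constant. Hence $q_s\in\rint\DD$.

\emph{Step 3: a supporting functional.}
Let $y$ be a component of $L$ or of $-L$, and define
\[ \Gamma(q)=\sup\{c\ge0\mid q-cy\in\DD\},\qquad q\in\DD. \]
We claim that $\Gamma(q_0)=\infty$, and assume the contrary in this step and the next.

The function $\Gamma$ is concave and non-negative. Being finite at the interior point $q_0$, it is finite on $\DD$. It is therefore continuous on $\rint\DD$ and has a continuous linear supergradient at each point of $\rint\DD$, see \cite[Chapter I]{ET}. Up to constants, $q_s$ is affine in $s$. So $s\mapsto\Gamma(q_s)$ is concave and has a second order Taylor expansion at almost every point. Fix such an $s\in(-s_0,s_0)$, write $e=e_s$, and let $\xi$ be a supergradient of $\Gamma$ at $q_s$. For small $|t|$ we have $\Gamma(q_s+t)=\Gamma(q_s)$ and $\Gamma(q_s+ty)=\Gamma(q_s)+t$, so
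\[ \xi(1)=0,\qquad \xi(y)=1. \]
The linear term of the Taylor expansion is $\xi(q_{s+\delta}-q_s)$. Thus there is $C>0$ with
\[ \Gamma(q_{s+\delta})\ge\Gamma(q_s)+\xi(q_{s+\delta}-q_s)-C\delta^2\qquad\text{for small }\delta\ge0. \]
Let $r\in C^2(\Y)$ satisfy $r\ge0$, $r(e+\delta\tau)=0$ and $\nabla^2r\ge-I$. Since $y$ vanishes on $\E$, the optimal equilibrium of $q_{s+\delta}-cy$ is $e+\delta\tau$. By (M) and the supergradient inequality,
\[ \Gamma(q_{s+\delta})\le\Gamma(q_{s+\delta}+r)\le\Gamma(q_s)+\xi(q_{s+\delta}-q_s)+\xi(r). \]
We conclude that
\begin{equation}\label{eq:test}
\xi(r)\ge-C\delta^2\quad\text{whenever}\quad r\ge0,\ \ r(e+\delta\tau)=0,\ \ \nabla^2r\ge-I.
\end{equation}
Taking $\delta=0$ and scaling $r$ gives
\begin{equation}\label{eq:pos}
\xi(r)\ge0\quad\text{whenever}\quad r\ge0,\ \ r(e)=0.
\end{equation}

\emph{Step 4: no such functional exists.}
Property \eqref{eq:pos} is the maximum principle familiar from generators of Markov processes, and we first show that $\xi$ is of pure jump type. Put $\beta_\delta(z)=\beta((z-e)/\delta)$. Apply \eqref{eq:test} to a small fixed multiple of $\delta^2\beta_\delta$, and \eqref{eq:pos} to $1-\beta_\delta$. This yields $-C_1\le\xi(\beta_\delta)\le0$ with $C_1$ independent of $\delta$.

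Let $F\in C^2(\Y)$ satisfy $F(e)=0$, and let $C_F>0$ be a Lipschitz constant of $F$. The functions $\delta^2\beta_\delta\,(1\pm F/(C_F\delta))$ are non-negative, vanish at $e+\delta\tau$, and have Hessians bounded independently of $\delta$. So \eqref{eq:test} implies $\xi(\beta_\delta F)=O(\delta)$. Applying \eqref{eq:pos} to $(1-\beta_\delta)(\norm F_\infty\pm F)$ gives $|\xi((1-\beta_\delta)F)|\le C_1\norm F_\infty$. Letting $\delta\to0$, we obtain $|\xi(F)|\le C_1\norm F_\infty$. The Riesz representation theorem, $\xi(1)=0$ and \eqref{eq:pos} now provide a finite non-negative measure $\pi$ on $\Y$ with $\pi(\{e\})=0$ and
\[ \xi(F)=\int(F-F(e))\,d\pi\qquad\text{for all }F\in C^2(\Y). \]

Fix $\Lambda>2$. Choose a smooth convex $\theta:\R\to\R$ which vanishes on $(-\infty,0]$ and satisfies $0\le\theta'\le1$ and $\theta(t)\ge t-\delta^2$. Then
\[ r(z)=\theta\Big(\tfrac12\Lambda^2\delta^2-\tfrac12\norm{z-e+(\Lambda-1)\delta\tau}^2\Big) \]
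is admissible in \eqref{eq:test}. It vanishes outside $\BB_{2\Lambda\delta}(e)$, is at most $\Lambda^2\delta^2/2$, and satisfies $r(e)\ge(\Lambda-\frac32)\delta^2$. Therefore
\[ -C\le\tfrac12\Lambda^2\pi(\BB_{2\Lambda\delta}(e))-(\Lambda-\tfrac32)\pi(\Y). \]
Letting first $\delta\to0$ and then $\Lambda\to\infty$ gives $\pi=0$. This contradicts $\xi(y)=1$ and proves the claim.

\emph{Step 5: construction of $\varphi$.}
For arbitrarily large $c$, the cost $q_0-cy$ is strictly dissipative at $e_0$, where it vanishes. Its sum along any closed admissible trajectory is thus non-negative, so the sum of $y$ is non-positive. As $y$ was any component of $\pm L$, the sum of $L$ along closed trajectories is zero.

Fix a state in $\X$ and let $\varphi(x)$ be the sum of $L$ along an admissible trajectory from this state to $x$. Appending a trajectory back to the fixed state shows that the sum does not depend on the choice made. The uniform bound on the length makes $\varphi$ bounded, and \eqref{eq:law} holds by construction.
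\end{proof}

\begin{remark}
By induction, (i) is equivalent to the same statement for any finite number of costs. Controllability enters only in the construction of $\varphi$. Of the assumptions of the theorem, the implication from (ii) to (i) uses only $\E\cap\rint\Y\ne\emptyset$.
\end{remark}

\begin{example}
Linear systems satisfy (ii) with $\varphi(x)=x$. The Lotka--Volterra systems $x_j^+=x_j\exp(L_j(x,u))$ with $\X\subset(0,\infty)^n$ satisfy it with $\varphi_j(x)=\ln x_j$, a classical device for these models \cite{HHJ}. For instance, $x^+=x\exp(u-x)$ on $[1,2]\times[0,3]$ meets all assumptions of Theorem \ref{thm:class}.
\end{example}

\section{Results for general nonlinear dynamics}\label{sec:nonlin}

For other systems, the optimal equilibria of the individual costs must be restricted. Let $\ell_i$ be strictly dissipative at $z_i$ with storage function $\lambda_i$ and rotated cost $\tell_i$, for $i=1,\dots,M$. Define the mean and the \emph{spread} of these equilibria by
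\[ \bar z_\mu=\sum_i\mu_iz_i,\qquad s(\mu)=\Big(\sum_i\mu_i\norm{z_i-\bar z_\mu}^2\Big)^{1/2}. \]
We repeatedly use the identity $\sum_i\mu_i\norm{z_i-z}^2=s(\mu)^2+\norm{z-\bar z_\mu}^2$.

\subsection{A sufficient condition in terms of the individual costs}

For $\kappa\ge1$, let $\omega_\kappa$ be the positive root of $(\kappa+1)\omega^2+(\kappa-1)\omega=1$, and set
\[ R(\kappa)=2\omega_\kappa\sqrt{1-\omega_\kappa^2}. \]
With $c=(\kappa+1)/2$ and $d=(\kappa-1)/2$ we have
\begin{equation}\label{eq:ident}
1-2c\omega_\kappa^2=2d\omega_\kappa,\qquad c^2-d^2-c=d,\qquad c^2R(\kappa)^2=1+4d\omega_\kappa^2.
\end{equation}
The third identity follows by squaring the first and using the second. Together with $\omega_\kappa<1/\kappa$, it shows that
\[ \frac2{\kappa+1}\le R(\kappa)<\frac2\kappa,\qquad R(1)=1. \]

\begin{theorem}\label{thm:main}
Assume that there are $g_i\in C^2(\Y)$ with $\tell_i\ge g_i$ on $\Z$ and $\tell_i=g_i$ on $\E$, such that for some $a>0$ and $\kappa\ge1$
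\begin{equation}\label{eq:cond}
\nabla g_i(z_i)=0,\qquad aI\le\nabla^2g_i\le\kappa aI\qquad(i=1,\dots,M)
\end{equation}
holds on $\Y$. Then $\ell_\mu$ is strictly dissipative with quadratic rate for every $\mu$ with
\begin{equation}\label{eq:main} s(\mu)<R(\kappa)\,\rho. \end{equation}
In particular, this holds for all weights if the $z_i$ lie in a ball of radius less than $R(\kappa)\rho$.
\end{theorem}

If $f$, $\ell_i$ and $\lambda_i$ are $C^2$ and $z_i\in\rint\Y$, the natural choice is $g_i=\tell_i$, and $\nabla g_i(z_i)=0$ is then automatic. Allowing minorants follows \cite[Remark 4.14]{GKM}. The optimal equilibrium of $\ell_\mu$ may lie on the boundary of $\Y$.

The proof bounds the gradient at this equilibrium by continuation in the weights. Given $\mu$, let $z_j$ be a point closest to $\bar z_\mu$ among the $z_i$, so that $\norm{z_j-\bar z_\mu}\le s(\mu)$. Let $\mu^0$ be the $j$-th unit vector, and put
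\begin{equation}\label{eq:path} \mu^t=(1-t)\mu^0+t\mu,\qquad g^t=\sum_i\mu_i^tg_i,\qquad t\in[0,1]. \end{equation}
Then $s(\mu^t)^2\le\sum_i\mu_i^t\norm{z_i-\bar z_\mu}^2\le s(\mu)^2$.

\begin{lemma}\label{lem:cont}
Let $W\subseteq\Y$ be a compact convex set containing all $z_i$, and let the $g_i$ be $C^2$ and satisfy \eqref{eq:cond} on $W$. Let $r\in(0,\infty)$ satisfy $s(\mu)<R(\kappa)r$. Assume that for all $t\in[0,1]$ and all minimisers $e$ of $g^t$ on $\E\cap W$,
\begin{equation}\label{eq:chord}
\ip{\nabla g^t(e)}{e-z}\le\frac{\norm{\nabla g^t(e)}}{2r}\norm{z-e}^2\qquad\text{for all }z\in\E\cap W.
\end{equation}
Then $g^1$ has a minimiser $e$ on $\E\cap W$ with $\norm{\nabla g^1(e)}<ar$.
\end{lemma}

\begin{proof}
We first show that no minimiser $e$ of any $g^t$ satisfies $\norm{\nabla g^t(e)}=ar$. Otherwise, define
\[ p=\frac{\nabla g^t(e)}{ar},\qquad w_i=\frac{e-z_i}r,\qquad \bar w=\sum_i\mu_i^tw_i,\qquad S=\sum_i\mu_i^t\norm{w_i}^2, \]
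so that $\norm p=1$. Integrating the Hessians along the segments from $z_i$ to $e$ gives $p=\sum_i\mu_i^tH_iw_i$ with symmetric matrices $I\le H_i\le\kappa I$. These satisfy $\norm{H_i-cI}\le d$. From this and from \eqref{eq:chord} with $z=z_i$ we get
\begin{equation}\label{eq:two} \norm{p-c\bar w}\le d\sqrt S,\qquad \ip{p}{\bar w}\le S/2. \end{equation}
It follows that $1-cS/2\le\ip{p}{p-c\bar w}\le d\sqrt S$, which by \eqref{eq:ident} means $S\ge4\omega_\kappa^2$. Squaring the first inequality in \eqref{eq:two} and using the second gives $c^2\norm{\bar w}^2\le(d^2+c)S-1$. By \eqref{eq:ident} again,
\[ c^2\,\frac{s(\mu^t)^2}{r^2}=c^2(S-\norm{\bar w}^2)\ge1+dS\ge1+4d\omega_\kappa^2=c^2R(\kappa)^2. \]
This contradicts $s(\mu^t)\le s(\mu)<R(\kappa)r$.

Let $\mathcal T$ be the set of $t\in[0,1]$ for which $g^t$ has a minimiser $e$ on $\E\cap W$ with $\norm{\nabla g^t(e)}<ar$. It contains $0$, with $e=z_j$. It is closed, because limits of minimisers are minimisers and equality has been excluded. For $t\in\mathcal T$, strong convexity and \eqref{eq:chord} give
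\[ g^t(z)-g^t(e)\ge\tfrac12\big(a-\norm{\nabla g^t(e)}/r\big)\norm{z-e}^2\qquad\text{on }\E\cap W, \]
so the minimiser is unique. By compactness, minimisers for nearby parameters are close to $e$. Hence $\mathcal T$ is also open, and $\mathcal T=[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $r$ with $s(\mu)/R(\kappa)<r<\rho$ and take $W=\Y$. If $e$ minimises $g^t$ on $\E$ and $\nabla g^t(e)\ne0$, then $v=-r\nabla g^t(e)/\norm{\nabla g^t(e)}$ lies in $N_\E(e)$. Restricting \eqref{eq:track} to $\E$ yields \eqref{eq:chord}.

By Lemma \ref{lem:cont}, $g=g^1$ has a minimiser $e$ on $\E$ with $\norm{\nabla g(e)}<a\rho$. By Lemma \ref{lem:corr}, there are a bounded $\chi$ and $\eps>0$ with $g(z)-g(e)+\Delta\chi(z)\ge\eps\norm{z-e}^2$ on $\Z$. For $\lambda_\mu=\sum_i\mu_i\lambda_i+\chi$ and $z\in\Z$ we obtain
\begin{equation}\label{eq:final}
\begin{split}
\ell_\mu(z)-\ell_\mu(e)+\Delta\lambda_\mu(z)&=\sum_i\mu_i\big(\tell_i(z)-\tell_i(e)\big)+\Delta\chi(z)\\
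&\ge g(z)-g(e)+\Delta\chi(z)\ge\eps\norm{z-e}^2.
\end{split}
\end{equation}
Finally, $s(\mu)$ is at most the radius of any ball containing the $z_i$.
\end{proof}

\begin{remark}
For two costs, under the assumptions of Proposition \ref{prop:rho}, the single inequality
\[ \norm{z_1-z_2}<2R(\kappa)\,\sigma/K \]
gives strict dissipativity for all weights. The statement for all weights also allows different constants $a_i$ in \eqref{eq:cond}, since one can replace $\ell_i$ by $\ell_i/a_i$.
\end{remark}

\subsection{Sharpness of the condition}

\begin{theorem}\label{thm:sharp}
The scalar system $x^+=x-\frac12(x^2+u^2-1)$ with $\Y=\rcl\BB_2(0)$ has $\rho=\sigma/K=1$. For every $\kappa\ge1$ and $R'>R(\kappa)$ there are two smooth costs with the following properties. They satisfy the assumptions of Theorem \ref{thm:main} with $\lambda_i=0$ and $g_i=\ell_i$, they have $s(\frac12,\frac12)<R'$, and $\frac12(\ell_1+\ell_2)$ is not strictly dissipative.
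\end{theorem}

The costs come from the following construction, which we use again later.

\begin{lemma}\label{lem:costs}
Let $e,z_1,z_2,q_1,q_2\in\R^{n+m}$ satisfy $\norm{q_i}^2<(\kappa-1)\ip{q_i}{z_i-e}$, where $\kappa>1$. Then there are smooth $g_1,g_2$ on $\R^{n+m}$ with $g_i(z_i)=0$ which satisfy \eqref{eq:cond} with $a=1$, such that
\[ \tfrac12(g_1+g_2)(z)=\tfrac12\norm{z-\hat z}^2+\psi(z)+{\rm const},\qquad \hat z=\tfrac12(z_1+z_2+q_1+q_2), \]
where $\psi\ge0$ vanishes near $e$.
\end{lemma}

\begin{proof}
Put $\hat q_i=q_i/\norm{q_i}$. By assumption, there is a smooth $\theta_i:\R\to\R$ which vanishes on a neighbourhood of $(-\infty,0]$ and satisfies $0\le\theta_i''\le\kappa-1$ and $\theta_i'(\ip{\hat q_i}{z_i-e})=\norm{q_i}$. The function $\psi_i(z)=\theta_i(\ip{\hat q_i}{z-e})$ has gradient $q_i$ at $z_i$. Take
\[ g_i(z)=\tfrac12\norm{z-z_i}^2+\psi_i(z)-\psi_i(z_i)-\ip{q_i}{z-z_i},\qquad \psi=\tfrac12(\psi_1+\psi_2). \qedhere \]
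\end{proof}

If $z_i\in\E$, then $g_i$ is strictly dissipative at $z_i$ with zero storage function.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Here $\E$ is the unit circle and $Dh(z)=z^T$, so $\sigma=K=1$ and $\rho\ge1$. Inserting $v=-re$ and $z=-e$ in \eqref{eq:track} gives $r\le1$. Hence $\rho=1$.

For $\kappa=1$, take $z_{1,2}=(\pm1,0)$ and $\ell_i=\frac12\norm{z-z_i}^2$. The spread is $1$, and $\ell_1+\ell_2$ is constant on $\E$.

For $\kappa>1$, let $\omega$ be slightly larger than $\omega_\kappa$. Put $b=2\omega\sqrt{1-\omega^2}$, so that $b<R'$, and set
\[ e=(0,1),\qquad z_{1,2}=(\pm b,\,1-2\omega^2)\in\E,\qquad q_{1,2}=(\pm db,\,2\omega^2-1). \]
The assumption of Lemma \ref{lem:costs} is equivalent to $\norm{q_i-d(z_i-e)}<d\norm{z_i-e}$, that is, to $|2c\omega^2-1|<2d\omega$. This holds by \eqref{eq:ident}. The spread is $b$, and $\hat z=0$. Thus, for $\ell_i=g_i$, the sum $\ell_1+\ell_2$ attains its minimum over $\E$ on a whole arc around $e$.
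\end{proof}

\begin{remark}
The optimal equilibria in this proof have different states. So the weaker form of strict dissipativity, with $\alpha(\norm{x-x^e})$ on the right-hand side, fails too.
\end{remark}

\subsection{The exact asymptotic threshold for a given system}

Theorem \ref{thm:sharp} concerns a worst-case system. We now fix a system for which $f$ is $C^2$ near some $e_0\in\E\cap\rint\Y$. Write $Df(e_0)=[A\ B]$ and $J=Dh(e_0)$, and assume
\begin{equation}\label{eq:rank}
{\rm rank}\,[A-\zeta I\ \ B]=n\qquad\text{for all }\zeta\in\mathbb C\text{ with }|\zeta|=1.
\end{equation}
This holds, for instance, if $(A,B)$ is stabilisable. It implies that $J$ has rank $n$. Near $e_0$, the set $\E$ is then a $C^2$ manifold with tangent space $T=\ker J$ at $e_0$, and $N_\E(e)$ is the range of $Dh(e)^T$. The spaces $V_\zeta=\ker[A-\zeta I\ \ B]\subset\mathbb C^{n+m}$ depend continuously on $\zeta$. With $H_\nu=\nabla^2(\nu^Tf)(e_0)$ for $\nu\in\R^n$, define the \emph{dynamic curvature}
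\[ k=\max\{w^*H_\nu w\mid \norm{J^T\nu}=1,\ |\zeta|=1,\ w\in V_\zeta,\ \norm w=1\}\ge0. \]
Restricting to $\zeta=1$ would give the largest normal curvature of $\E$ at $e_0$. The other frequencies account for oscillations.

\begin{theorem}\label{thm:exact}
In this setting, fix $\gamma>0$ and a closed ball $W_0\subseteq\Z$ of positive radius centred at $e_0$. Call a family of strictly dissipative costs \emph{$\kappa$-conditioned} if, for some $a>0$, each $\tell_i$ is $C^2$ on $W_0$ and
\[ aI\le\nabla^2\tell_i\le\kappa aI\ \text{ on }W_0,\qquad \tell_i(z)\ge\tfrac a2\norm{z-z_i}^2\ \text{ on }\Z. \]
\begin{enumerate}[(i)]
\item If $\gamma k<2$, there are $\kappa_0$ and a neighbourhood $\mathcal U$ of $e_0$ with the following property. For every $\kappa\ge\kappa_0$, every $\kappa$-conditioned family with all $z_i\in\mathcal U$, and every $\mu$ with $s(\mu)\le\gamma/\kappa$, the cost $\ell_\mu$ is strictly dissipative with quadratic rate.
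\item If $\gamma k>2$, then for every sufficiently large $\kappa$ there is a $\kappa$-conditioned pair of smooth strongly convex costs with $\norm{z_i-e_0}=\gamma/\kappa$, and hence $s(\frac12,\frac12)\le\gamma/\kappa$, such that $\frac12(\ell_1+\ell_2)$ is not strictly dissipative.
\end{enumerate}
\end{theorem}

We use the strict Kalman--Yakubovich--Popov lemma \cite[Theorem 2]{Ran} in the following form. If $Q$ is real symmetric and $w^*Qw>0$ for all $w\in V_\zeta\setminus\{0\}$ and $|\zeta|=1$, then there is a real symmetric $P$ with
\begin{equation}\label{eq:kyp} Q+{\rm diag}(P,0)-[A\ B]^TP[A\ B]>0. \end{equation}
The cited statement assumes that $A$ has no eigenvalue on the unit circle. By \eqref{eq:rank}, this can be arranged by a feedback transformation, which transforms both conditions by a congruence.

\begin{proof}[Proof of (i)]
We may scale the costs so that $a=1$. Choose $\gamma/2<r<r'$ with $r'k<1$.

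\emph{Step 1: a local form of \eqref{eq:track}.}
If $\norm{J^T\nu}\le r'$, then $Q=I-H_\nu$ is positive definite on every $V_\zeta$. These $\nu$ form a compact set. Hence \eqref{eq:kyp} holds with a uniform margin and with $P$ taken from a finite set.

Let $e=(x^e,u^e)\in\E$ be close to $e_0$, and let $v\in N_\E(e)$ with $\norm v\le r$. Then $v=Dh(e)^T\nu$ with $\norm{J^T\nu}\le r'$. With the corresponding $P$, put
\[ \chi(x)=\nu^T(x-x^e)+\tfrac12(x-x^e)^TP(x-x^e). \]
The left-hand side of \eqref{eq:track} and its gradient vanish at $z=e$. Its Hessian tends to the matrix in \eqref{eq:kyp} as $z,e\to e_0$, uniformly in $\nu$. So there are $C>0$ and a ball $W=\rcl\BB_\delta(e_0)\subseteq W_0$, both independent of the costs, with the following property. For all $e\in\E\cap W$ and all such $v$, inequality \eqref{eq:track} holds for $z\in W$, and
\begin{equation}\label{eq:lip} |\chi(x)|+|\chi(f(z))|\le C\norm{z-e}\qquad\text{for }z\in W. \end{equation}

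\emph{Step 2: local dissipativity.}
Put $\mathcal U=\BB_{\delta/4}(e_0)$ and choose $\delta_1\in(0,\delta/2]$ with $2C\delta_1\le\delta^2/64$. Choose $\kappa_0$ such that for $\kappa\ge\kappa_0$
\[ \gamma/\kappa<2r/(\kappa+1)\le R(\kappa)r,\qquad 2\gamma^2/\kappa\le\delta_1^2/8. \]
The functions $g_i=\tell_i$ satisfy \eqref{eq:cond} on $W$. Along the path \eqref{eq:path}, any minimiser $e$ of $g^t$ on $\E\cap W$ satisfies
\begin{equation}\label{eq:near}
\tfrac12\norm{e-\bar z_{\mu^t}}^2\le g^t(e)\le g^t(z_j)\le\frac\kappa2\sum_i\mu_i^t\norm{z_j-z_i}^2\le\kappa s(\mu)^2\le\frac{\gamma^2}\kappa.
\end{equation}
Thus $e\in\BB_{\delta/2}(e_0)$, so $-\nabla g^t(e)\in N_\E(e)$, and Step 1 gives \eqref{eq:chord}. Lemma \ref{lem:cont} provides a minimiser $e$ of $g=g^1$ on $\E\cap W$ with $\norm{\nabla g(e)}<r$. Now apply the computation \eqref{eq:corr} on $W$, absorbing the factor $b<1$ into $\chi$. We obtain $\eps>0$ and a function $\chi$ satisfying \eqref{eq:lip} such that
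\begin{equation}\label{eq:loc} g(z)-g(e)+\Delta\chi(z)\ge\eps\norm{z-e}^2\qquad\text{for }z\in W. \end{equation}

\emph{Step 3: globalisation.}
By quadratic growth and \eqref{eq:near}, all $z\in\Z$ with $\norm{z-e}\ge\delta_1$ satisfy
\begin{equation}\label{eq:far}
g(z)-g(e)\ge\tfrac12\norm{z-\bar z_\mu}^2-\frac{\gamma^2}\kappa\ge\tfrac14\norm{z-e}^2-\frac{2\gamma^2}\kappa\ge\tfrac18\norm{z-e}^2.
\end{equation}
Truncate the correction by setting $\hat\chi=\max\{-C\delta_1,\min\{\chi,C\delta_1\}\}$, and put $\Phi=g-g(e)+\Delta\hat\chi$. There are three regions.
\begin{itemize}
\item If $\norm{z-e}\le\delta_1$, then $\Delta\hat\chi(z)=\Delta\chi(z)$ by \eqref{eq:lip}, so $\Phi(z)\ge\eps\norm{z-e}^2$.
\item If $\delta_1\le\norm{z-e}\le\delta/2$, then $z\in W$. Truncation is non-decreasing and $1$-Lipschitz, so $\Delta\hat\chi(z)$ lies between $0$ and $\Delta\chi(z)$. By \eqref{eq:loc} and \eqref{eq:far}, $\Phi(z)\ge\min\{\eps,\frac18\}\norm{z-e}^2$.
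\item If $\norm{z-e}\ge\delta/2$, then $|\Delta\hat\chi(z)|\le\delta^2/64\le\frac1{16}\norm{z-e}^2$. By \eqref{eq:far}, $\Phi(z)\ge\frac1{16}\norm{z-e}^2$.
\end{itemize}
As in \eqref{eq:final}, it follows that $\sum_i\mu_i\lambda_i+\hat\chi$ is a storage function for $\ell_\mu$ with quadratic rate.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $\eta\in(0,1)$ with $(1-\eta)\gamma k>2(1+\eta)$. Choose $\nu$ with $\norm{J^T\nu}=1/k$ such that $w^*H_\nu w=1$ for a unit vector $w$ in some $V_\zeta$. Let $b_0\le1$ be the maximum of $\tau^TH_\nu\tau$ over unit vectors $\tau\in T$. We fix $t$ with $tb_0<1$ as follows. If $b_0<1$, take $t\in(1,1+\eta]$ close to $1$. If $b_0=1$, take $t=1-\eps$, where $0<\eps\le\eta$ and $\eps\max\norm{\nabla^2\beta}\le\eta/2$. Put $v=tJ^T\nu$, which is orthogonal to $T$.

Fix a unit vector $\tau\in T$. For large $\kappa$ there are $z_1,z_2\in\E$ at distance $\gamma/\kappa$ from $e_0$ with $\kappa(z_{1,2}-e_0)\to\pm\gamma\tau$. Put
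\[ \bar z=\tfrac12(z_1+z_2),\qquad q_{1,2}=v\pm\norm v\tau-(\bar z-e_0),\qquad \kappa'=(1-\eta)\kappa. \]
As $\kappa\to\infty$,
\[ \norm{q_i}^2\to2\norm v^2,\qquad (\kappa'-1)\ip{q_i}{z_i-e_0}\to(1-\eta)\gamma\norm v>2\norm v^2. \]
So for large $\kappa$, Lemma \ref{lem:costs} applies with $\kappa'$ and $e=e_0$, and $\hat z=e_0+v$. The resulting function $g=\frac12(g_1+g_2)$ satisfies
\begin{equation}\label{eq:lower} g(z)-g(e_0)\ge\tfrac12\norm{z-e_0}^2-\ip{v}{z-e_0}, \end{equation}
with equality near $e_0$. For $z\in\E$, Taylor expansion of $\nu^Th(z)=0$ shows that the right-hand side equals
\begin{equation}\label{eq:taylor} \tfrac12(z-e_0)^T(I-tH_\nu)(z-e_0)+o(\norm{z-e_0}^2). \end{equation}
Since $tb_0<1$, this is positive on a punctured neighbourhood of $e_0$ in $\E$ which does not depend on $\kappa$. Outside this neighbourhood we use $g(z)\ge\frac12\norm{z-\bar z}^2$ and $g(e_0)\le\gamma^2/(2\kappa)$. Hence, for large $\kappa$, the point $e_0$ is the only minimiser of $g$ on $\E$. Fix such a $\kappa$.

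\emph{Case $b_0<1$.} Take $\ell_i=g_i$. As $t>1$, there is $w\in V_\zeta$ with $w^*(I-tH_\nu)w<0$. By continuity of $V_\zeta$, we may take $\zeta$ to be a primitive $N$-th root of unity with $N\ge3$. If $g$ were strictly dissipative, the constant sequence $e_0$ would be a local minimiser of
\[ \sum_{j=0}^{N-1}g(z(j))\quad\text{subject to}\quad x(j+1)-f(z(j))=0\quad(j\text{ modulo }N). \]
The linearised constraints are surjective, by \eqref{eq:rank} and the discrete Fourier transform. Since $\nabla g(e_0)=-tJ^T\nu$, each constraint has multiplier $t\nu$. The Hessian of the Lagrangian is then block diagonal with blocks $I-tH_\nu$. The sequence $w(j)={\rm Re}(\zeta^jw)$ satisfies the linearised constraints, but
\[ \sum_{j=0}^{N-1}w(j)^T(I-tH_\nu)w(j)=\frac N2\,w^*(I-tH_\nu)w<0. \]
This contradicts the second order necessary optimality condition.

\emph{Case $b_0=1$.} Follow a curve in $\E$ through $e_0$ whose tangent attains $b_0$. By \eqref{eq:taylor} and equality in \eqref{eq:lower}, it contains a point $e_1$ at a small distance $\delta>0$ from $e_0$ with $g(e_1)-g(e_0)\le\eps\delta^2$ and $z_1,z_2\notin\BB_{2\delta}(e_0)$. For $\vartheta\in[0,\eps]$ put
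\[ \ell_i(z)=g_i(z)-\vartheta\delta^2\beta\big((z-e_1)/\delta\big). \]
These costs agree with $g_i$ near $z_i$, and their Hessians lie between $(1-\eta/2)I$ and $(\kappa'+\eta/2)I\le\kappa(1-\eta/2)I$. So they form a $\kappa$-conditioned pair with zero storage functions.

The minimum of $\frac12(\ell_1+\ell_2)$ on $\E\cap\rcl\BB_{\delta/2}(e_1)$ exceeds $g(e_0)$ for $\vartheta=0$ and is at most $g(e_0)$ for $\vartheta=\eps$. For some $\vartheta$ it equals $g(e_0)$. Then there are two optimal equilibria, which excludes strict dissipativity.
\end{proof}

\begin{example}\label{ex:gain}
Consider $x^+=x+bu+u^2$ with $b\ge2$, $\Y=[-1,1]^2$ and $e_0=0$. Here $\E=[-1,1]\times\{0\}$, $\sigma=b$ and $K=2$. Moreover, $J=(0,-b)$, $H_\nu={\rm diag}(0,2\nu)$, and $V_\zeta$ is spanned by $(b,\zeta-1)$. The maximum defining $k$ is attained at $\zeta=-1$, and
\[ 2/k=b\,(1+b^2/4). \]
For spreads $\gamma/\kappa$ with large $\kappa$ there are three regimes.

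If $\gamma<b$, Theorem \ref{thm:main} and Proposition \ref{prop:rho} apply to costs satisfying \eqref{eq:cond}, and a linear correction suffices.

If $b<\gamma<2/k$, strict dissipativity still holds for equilibria near $e_0$ by Theorem \ref{thm:exact}(i), but linear corrections can fail. Indeed, apply Lemma \ref{lem:costs} with $e=0$, $z_{1,2}=(\pm\gamma/\kappa,0)$ and $q_{1,2}=(\pm v_0,-v_0)$, where $b/2<v_0<\gamma/2$. The mean of the two costs has optimal equilibrium $0$ with multiplier $v_0/b$. Its rotation by the only possible linear storage function has second derivative $1-2v_0/b<0$ with respect to $u$. So the construction of \cite[Theorems 4.8 and 4.13]{GKM} fails even locally. The gain $1+b^2/4$ from nonlinear corrections is unbounded in $b$.

If $\gamma>2/k$, strict dissipativity can fail by Theorem \ref{thm:exact}(ii). Yet the optimal equilibrium is unique and continuous in $\mu$, because $\E$ is a segment and the costs are strongly convex. The necessary condition of \cite[Theorem 4.1]{GKM} does not detect this failure.
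\end{example}

\section{Conclusion}\label{sec:con}

Under compact convex constraints and strong convexity of the rotated costs, strict dissipativity of a weighted sum can be certified from three numbers: the spread of the individual optimal equilibria, the condition number of the rotated costs, and the tracking radius. The constant in this certificate is optimal. For large condition numbers, and near an interior equilibrium of a $C^2$ system satisfying \eqref{eq:rank}, the dynamic curvature gives the exact first order threshold. The borderline case $\gamma k=2$ is not decided here. Among regular controllable systems, weighted sums of strictly dissipative strongly convex $C^2$ costs are always strictly dissipative precisely when condition (ii) of Theorem \ref{thm:class} holds.

\end{document}
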